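\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An Algebraic Criterion for Global Exponential Stabilization of Pure
States of Finite-Dimensional Diffusive Quantum Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which pure states of a finite-dimensional diffusive quantum
filter with Hamiltonian inputs can be globally stabilized by Lipschitz
state feedback, exponentially in mean Bures distance.  The measurement
operators and detector efficiencies are arbitrary.  Three conditions of
linear algebra are necessary and sufficient, and when they hold a
polynomial law suffices.  One of them excludes a fixed point obstruction
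that defeats every continuous law.  For joint eigenspaces of self-adjoint
measurement operators the same conditions characterize global
stabilization by continuous feedback.  If these operators commute and the
detectors are imperfect, every such stabilizable system with $m$ inputs is
stabilized by an explicit polynomial of degree $m$ in a single estimated
observable, and in general no law of lower degree will do.
\end{abstract}


\section{Introduction}
\IEEEPARstart{A}{continuously} observed quantum system moves at random,
and a controller sees this motion only through a noisy detector signal.
The usual way to close the loop is to compute the conditional state with a
quantum filter and to let the applied fields depend on that state.  A
basic question of control theory then takes a concrete form: given the
Hamiltonians and the measurement, which states can be made globally stable
by feedback?  For linear systems the answer is a rank test \cite{hautus}.
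We seek an answer of the same kind for quantum filters.

Van Handel, Stockton and Mabuchi \cite{vhsm} studied this question for a
spin undergoing state reduction.  They noticed that measurement noise can
lift the topological obstruction to global stabilization on the circle, as
the drift and the diffusion need not vanish at the same points.  Their
control laws were postulated and then verified by computer in low
dimension.  They singled out the lack of a design procedure, and of
general statements, as drawbacks of this method.

Spin systems of any dimension have since been stabilized by switching
feedback \cite{mvh}, by continuous feedback \cite{tsumura}, and with an
exponential rate \cite{lam}.  For more general models, Ticozzi {\it et
al.}\ \cite{tna} combine Hamiltonian design with switching, and Cardona
{\it et al.}\ \cite{csr} inject noise through the actuators.  Exact
criteria are known in open loop \cite{tv,bpt}.  For continuous state
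feedback the available results give sufficient conditions, mostly for
quantum nondemolition measurements; see the review \cite{review}.  Closest
to our criterion are the reachable subspace condition and the sector-wise
Hautus test that Liang and Dong \cite{ld} use in that setting.

We have two aims.  The first is a necessary and sufficient criterion for
global exponential stabilization of a pure state by Lipschitz feedback
(Theorem \ref{th:main}).  It covers every finite-dimensional diffusive
filter whose inputs enter the Hamiltonian affinely.  The measurement
operators need not be self-adjoint or commute with anything, and
unobserved decoherence is allowed.  Informally, the conditions are:
\begin{enumerate}
\item some constant input preserves the target and allows no orthogonal
state to imitate it forever;
\item no subspace orthogonal to the target is preserved by all inputs;
\item some constant input leaves no fixed point whose mean detector signal
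differs from that of the target.
\end{enumerate}
The third condition is topological.  It can fail in a three-level atom
that a switching controller handles easily.  The main content of the
theorem is that there is no further obstruction, so that the removal of
fixed points used in \cite{vhsm} on the circle is all that is needed in
any dimension.

Our second aim is explicit design for state reduction, where the target is
a joint eigenspace of commuting measured observables.  With imperfect
detectors and one input, we show that if any continuous law stabilizes the
target then so does proportional feedback of one estimated observable, for
all but finitely many gains.  With $m$ inputs a polynomial of degree $m$
suffices (Theorem \ref{th:explicit}), and this degree is optimal (Theorem
\ref{th:degree}).  In particular, linear laws do not always suffice when
there are two inputs.

Section \ref{sec:problem} introduces the model and states the criterion.
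In section \ref{sec:dynamics} we study invariant sets of the filter and
its behavior near the target.  Necessity is proved in section
\ref{sec:obstruction} and sufficiency in section \ref{sec:general}.
Section \ref{sec:explicit} treats state reduction.

\section{Quantum filters and the control problem}
\label{sec:problem}

\subsection{The model}

Let $\mathcal{P}$ be the set of density matrices on $\mathbb{C}^n$.  The
input $u\in\mathbb{R}^m$ enters through $H(u)=H_0+\sum_iu_iH_i$, with
self-adjoint $H_i$.  The system is coupled to its environment by arbitrary
matrices $L_1,\ldots,L_d$, and channel $l$ is detected with efficiency
$\eta_l\in[0,1]$.  We call it {\it monitored} if $\eta_l>0$.  Set
\begin{equation}
\begin{split}
	A(u)&=-iH(u)-\tfrac{1}{2}\textstyle\sum_lL_l^*L_l,\\
	\mathcal{L}_uX&=A(u)X+XA(u)^*+\textstyle\sum_lL_lXL_l^*,\\
	\mathcal{J}_lX&=L_lX+XL_l^*,\qquad
	y_l(\rho)=\Tr[\mathcal{J}_l\rho].
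\end{split}
\end{equation}
The vector $y$ collects the $y_l$ of the monitored channels.  With
$\sigma_l(\rho)=\sqrt{\eta_l}\,(\mathcal{J}_l\rho-y_l(\rho)\rho)$ and
independent Wiener processes $W^l$, the filter is
\begin{equation}
\label{eq:filter}
	d\rho_t=\mathcal{L}_{u_t}\rho_t\,dt+\sum_l\sigma_l(\rho_t)\,dW_t^l.
\end{equation}
A {\it law} is a map $k:\mathcal{P}\to\mathbb{R}^m$, applied as
$u_t=k(\rho_t)$.  A Lipschitz law gives a Feller diffusion on
$\mathcal{P}$.  For a merely continuous law, solutions are understood in
the weak sense.

We also use the standard linear form of the filter \cite{bg,mvh}.  The
observations are $dY_t^l=\sqrt{\eta_l}\,y_l(\rho_t)\,dt+dW_t^l$.  The
solution map $\Phi_t^u$ of
\begin{equation}
\label{eq:linear}
	dX_t=\mathcal{L}_{u_t}X_t\,dt+
		\sum_l\sqrt{\eta_l}\,\mathcal{J}_lX_t\,dY_t^l
\end{equation}
preserves positivity, and $\rho_t=\Phi_t^u\rho_0/\Tr[\Phi_t^u\rho_0]$.  On
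every finite time interval there is an equivalent measure under which $Y$
is a Wiener process.  We write $\mathbb{E}^0$ for its expectation.

\subsection{Targets and stability}

The target is the set of states supported in a nonzero proper subspace
$E$.  Let $P$ be the projector onto $E$, and put
\begin{equation}
	Q=I-P,\qquad q(\rho)=\Tr[Q\rho],\qquad q_t=q(\rho_t).
\end{equation}
Up to constant factors, $\sqrt{q}$ is the Bures distance to the target.

\begin{definition}
\label{def:stab}
A continuous law is {\it globally stabilizing} if solutions that start in
the target stay there and every solution satisfies $q_t\to 0$ a.s.  A
Lipschitz law is {\it exponentially stabilizing} if for some $C,c>0$
\begin{equation}
\label{eq:exp}
	\mathbb{E}\sqrt{q_t}\le Ce^{-ct}\sqrt{q_0}
	\qquad\forall\rho_0\in\mathcal{P},~t\ge 0.
\end{equation}
\end{definition}

The second notion is exponential stability in mean as defined in
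\cite{lam}.  The laws that we construct will also give stability in
probability and a.s.\ exponential convergence.

Call a subspace {\it $u$-invariant} if it is preserved by $A(u)$ and by
all $L_l$.  By (\ref{eq:linear}), a state supported in such a subspace
remains there under the input $u$.  In the other direction, for
$\rho\ge0$ we have
\begin{equation}
\label{eq:kernel}
\begin{split}
	&\rho\psi=0~\text{ and }~(\mathcal{L}_u\rho)\psi=0\\
	&\qquad\Longrightarrow\quad
	\rho L_l^*\psi=0~~\forall l~\text{ and }~\rho A(u)^*\psi=0.
\end{split}
\end{equation}
Indeed $\psi^*(\mathcal{L}_u\rho)\psi=\sum_l\|\rho^{1/2}L_l^*\psi\|^2$
gives the first conclusion, after which $(\mathcal{L}_u\rho)\psi=\rho
A(u)^*\psi$.  In particular, if $\mathcal{L}_u\rho=0$ then the range of
$\rho$ is $u$-invariant.

Throughout the paper {\it each monitored $L_l$ acts on $E$ as a scalar}
$\lambda_l$.  For a pure target this is no restriction: by
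(\ref{eq:kernel}), no input could otherwise keep the filter at the target.
Replacing $L_l$ by $L_l-\lambda_l$ and adding
$\tfrac{i}{2}(\bar\lambda_lL_l-\lambda_lL_l^*)$ to $H_0$ does not change
(\ref{eq:filter}).  We therefore normalize so that
\begin{equation}
\label{eq:normal}
	L_lP=0\qquad\text{for all monitored }l.
\end{equation}
Thus $y=0$ on the target.  We say that $E$ is a {\it measurement outcome}
if the monitored $L_l$ are self-adjoint and $E$ is their common kernel.

\subsection{The criterion}

Let $\dagger$ denote the adjoint for the trace pairing.  Define
$\mathcal{O}(u)$ to be the real span of the matrices
$\mathcal{T}_1\cdots\mathcal{T}_rQ$ with $r\ge 1$, where each
$\mathcal{T}_i$ is either $\mathcal{L}_u^\dagger$ or a monitored
$\mathcal{J}_l^\dagger$.  A state is {\it quiet} if all $\sigma_l$ vanish
there.  It is a {\it fixed point} for the input $u$ if it is quiet and
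$\mathcal{L}_u\rho=0$.  Our conditions are the following.

\begin{enumerate}
\item[C1.] There is an input $u^0$ such that $E$ is $u^0$-invariant and
$Q\in\mathcal{O}(u^0)$.
\item[C2.] No nonzero subspace of $E^\perp$ is $u$-invariant for every $u$.
\item[C3.] For some input there is no fixed point with $y\ne0$.
\end{enumerate}

\begin{theorem}
\label{th:main}
Consider any filter (\ref{eq:filter}) and any target satisfying
(\ref{eq:normal}).
\begin{enumerate}
\item If C1--C3 hold, then for every $\alpha>0$ there is a polynomial law
with $|k-u^0|\le\alpha q$ that is both exponentially and globally
stabilizing.
\item If $\dim E=1$, an exponentially stabilizing Lipschitz law exists if
and only if C1--C3 hold.
\item If $E$ is a measurement outcome, a globally stabilizing continuous
law exists if and only if C1--C3 hold.  In this case C1 reduces to the
requirement that $E$ be $u^0$-invariant for some $u^0$.
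\end{enumerate}
\end{theorem}

Condition C2 says that the smallest subspace containing $E$ and preserved
by $A(0)^*$, $H_1,\ldots,H_m$ and all $L_l^*$ is $\mathbb{C}^n$.  We will
see that C1 and C3 are rank conditions on spaces of dimension at most
$n^2$, each of which can be tested at one generic input.

\section{Invariant sets and local dynamics}
\label{sec:dynamics}

\subsection{Invariant sets}

Fix a Lipschitz law $k$ and let $\mathscr{L}$ be the generator of the
closed loop.  Regarding vector fields as derivations, we write
$\mathscr{L}=b_k+\tfrac{1}{2}\sum_l\sigma_l^2$.  The Stratonovich drift
$b_k(\rho)$ is a polynomial in $\rho$ and $k(\rho)$.  A compact set
$S\subset\mathcal{P}$ is {\it invariant} if solutions that start in $S$
stay in $S$ a.s.  We use the following classical test.

\begin{proposition}
\label{pr:bony}
$S$ is invariant if and only if
\begin{equation}
\label{eq:bony}
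	\sigma_lf(\rho)=0~~\forall l,\qquad b_kf(\rho)\le0
\end{equation}
whenever $f$ is smooth and $f|_S$ has a local maximum at $\rho$.  An
invariant set is preserved, in both time directions, by the flow of every
constant linear combination of the $\sigma_l$.
\end{proposition}
\begin{IEEEproof}
Cut off the coefficients away from $\mathcal{P}$.  By the support theorem
\cite{sv}, $S$ is invariant iff it is forward invariant under
$b_k+\sum_lv_l\sigma_l$ for all constants $v_l$.  By Bony's theorem
\cite{bony,redheffer}, a closed set is forward invariant under a Lipschitz
vector field $\xi$ iff $\xi f\le0$ at every local maximum, on that set, of
every smooth $f$.  Both claims follow.
\end{IEEEproof}

Suppose a smooth $f$ vanishes on a relatively open subset $S'$ of an
invariant set.  Applying (\ref{eq:bony}) to $\pm f$ and then to
$\pm\sigma_lf$ gives
\begin{equation}
\label{eq:tangent}
	\sigma_lf=0,\qquad\mathscr{L}f=0\qquad\text{on }S'.
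\end{equation}
Let $\mathcal{N}(S')=\bigcap_{\rho\in S'}\ker\rho$.  For
$\psi\in\mathcal{N}(S')$ we may apply (\ref{eq:tangent}) to the components
of $\rho\psi$.  Then (\ref{eq:kernel}) yields
\begin{equation}
\label{eq:N}
	L_l^*\psi\in\mathcal{N}(S'),\qquad
	\rho\,A(k(\rho))^*\psi=0\quad\forall\rho\in S'.
\end{equation}

\subsection{Fixed points}

The quiet states form the disjoint compact convex sets
\begin{equation}
	Z_c=\{\rho\in\mathcal{P}:\mathcal{J}_l\rho=c_l\rho
	\text{ for all monitored }l\},
\end{equation}
and $y=c$ on $Z_c$.  Only finitely many are nonempty, as $c_l$ must be a
real eigenvalue of $\mathcal{J}_l$.  Let $\Sigma_c$ be the set of inputs
that have a fixed point in $Z_c$, and $\Sigma=\bigcup_{c\ne0}\Sigma_c$.
Then C3 reads $\Sigma\ne\mathbb{R}^m$.

\begin{proposition}
\label{pr:fixed}
We have $u\in\Sigma_c$ iff the linear equations
\begin{equation}
\label{eq:hautus}
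	\mathcal{L}_uX=0,\qquad
	\mathcal{J}_lX=c_lX\quad\text{for all monitored }l
\end{equation}
have a solution $X\ne0$.  Hence $\Sigma_c$ and $\Sigma$ are real algebraic
sets.  Moreover, if a solution of (\ref{eq:filter}) with constant input
$u$ is quiet at all times, then the closed convex hull of its path
contains a fixed point for $u$.
\end{proposition}
\begin{IEEEproof}
A fixed point in $Z_c$ solves (\ref{eq:hautus}).  Conversely, a nonzero
solution may be taken self-adjoint, with positive and negative parts
$X_\pm$.  This is the only way to write $X$ as a difference of positive
matrices whose traces add up to $\Tr|X|$.  Since $e^{t\mathcal{L}_u}$
fixes $X$ and preserves positivity and the trace, it fixes $X_\pm$.  The
ranges of $X_\pm$ are therefore $u$-invariant, and
$(\mathcal{J}_l-c_l)X_\pm$ are supported in these two orthogonal ranges.
As they are equal, both vanish.  Normalizing a nonzero $X_\pm$ gives a
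fixed point.

Along a quiet path $y$ is continuous and takes finitely many values.  The
path thus lies in one $Z_c$ and solves $\dot\rho=\mathcal{L}_u\rho$.  Any
limit point of its time averages is a fixed point.
\end{IEEEproof}

In particular, under C3 almost every input lies outside $\Sigma$.

\subsection{Reduction near the target}

Suppose $E$ is $u^0$-invariant and write $\Phi_t=\Phi_t^{u^0}$.  Then
$QL_l=QL_lQ$ and $QA(u^0)=QA(u^0)Q$.  Consequently $Q(\Phi_tX)Q$ depends
only on $QXQ$, and
\begin{equation}
\label{eq:super}
	\mathcal{L}_{u^0}^\dagger Q=-\sum_lQL_l^*PL_lQ\le0.
\end{equation}
The next result explains C1.  The space $\mathcal{O}$ is a variant of the
observability space of \cite{vh}; square roots of populations were used as
Lyapunov functions in \cite{lam,csr}.

\begin{proposition}
\label{pr:contract}
If $E$ is $u^0$-invariant, the following are equivalent.
\begin{enumerate}
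\item $Q\in\mathcal{O}(u^0)$.
\item No state $\hat\rho$ supported in $E^\perp$ has $\Tr[F\hat\rho]=0$
for all $F\in\mathcal{O}(u^0)$.
\item There is $\theta\in(0,1)$ such that for all $X\ge0$
\begin{equation}
\label{eq:contract}
	\mathbb{E}^0\sqrt{\Tr[Q\Phi_1X]}\le\theta\sqrt{\Tr[QX]}.
\end{equation}
\end{enumerate}
They hold whenever $E$ is a measurement outcome.
\end{proposition}
\begin{IEEEproof}
We first observe that $\Tr[Q\Phi_tX]$ is a.s.\ constant on $[0,1]$ iff $X$
is annihilated by $\mathcal{O}(u^0)$, and that it is then constant for all
$t$.  One direction follows by repeatedly setting the drift and diffusion
coefficients to zero.  For the other, the processes $\Tr[F\Phi_tX]$ with
$F\in\mathcal{O}(u^0)$ solve a closed linear system with zero initial
data.

Clearly 1 implies 2.  Assume 2 and let $\hat\rho$ be a state supported in
$E^\perp$.  By (\ref{eq:super}), $\xi_t=\Tr[Q\Phi_t\hat\rho]$ is a
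nonnegative supermartingale with $\xi_0=1$.  So
$\mathbb{E}^0\sqrt{\xi_1}\le1$, and equality would force $\xi_t=1$ on
$[0,1]$, which 2 excludes.  Compactness and homogeneity give 3.

If 1 fails, there is a self-adjoint $X$ with $\Tr[QX]=1$ that is
annihilated by $\mathcal{O}(u^0)$.  Then $1=\Tr[Q\Phi_NX]\le
\Tr[Q\Phi_N|X|]$ for every integer $N$, which contradicts the $N$-fold
iterate of (\ref{eq:contract}).

For a measurement outcome $\mathcal{O}(u^0)$ contains
$(\mathcal{J}_l^\dagger)^2Q=4L_l^2$ for all monitored $l$.  A state
annihilated by these matrices is supported in $E$, so 2 holds.
\end{IEEEproof}

The inputs that leave $E$ invariant form an affine space.  On it property
3 is an open condition, while property 1 is the equality of the ranks of
two polynomial matrices.  Thus if C1 holds for one input in this space, it
holds for almost all of them.

Now let the input vary, and set $X_t=Q\rho_tQ$.  From (\ref{eq:filter}),
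\begin{multline}
\label{eq:block}
	dX_t=\big(Q(\mathcal{L}_{u^0}X_t)Q+R_t^0\big)\,dt\\
	+\sum_l\big(\sqrt{\eta_l}\,Q(\mathcal{J}_lX_t)Q+R_t^l\big)\,dW_t^l,
\end{multline}
where $R^0=-iQ[H(u)-H(u^0),\rho]Q$ and $R^l=-\sqrt{\eta_l}\,y_lX$.  Let
$\bar X_t$ solve the same equation without the remainders, with $\bar
X_0=X_0$.  It has the law that $Q(\Phi_tX_0)Q$ has under $\mathbb{E}^0$.
By (\ref{eq:normal}) we have $|y|\le C\|\rho Q\|$, so Gronwall's lemma
gives
\begin{multline}
\label{eq:gronwall}
	\mathbb{E}\|X_t-\bar X_t\|^2\\
	\le C_t\int_0^t\mathbb{E}\big[\|\rho_sQ\|^2
		(|u_s-u^0|+q_s)^2\big]\,ds.
\end{multline}

\subsection{From local to global stability}

A {\it trap} is a nonempty compact invariant set that is disjoint from the
target.  The following statement is a quantitative form of the familiar
combination of recurrence and local contraction \cite{lam,review}.

\begin{proposition}
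\label{pr:trap}
Assume C1, and let $k$ be a Lipschitz law with $|k-u^0|\le Kq$.  There is
$\delta\in(0,1)$, depending on $k$ only through $K$, such that every trap
lies in $\{q\ge\delta\}$.  If there is no trap, then $k$ is exponentially
and globally stabilizing.
\end{proposition}
\begin{IEEEproof}
All coefficients of (\ref{eq:block}) are $O(\|X_t\|)$, so that
$\mathbb{E}\sup_{t\le1}q_t^3\le Cq_0^3$.  As $\|\rho Q\|^2\le q$, the
bound (\ref{eq:gronwall}) gives $\mathbb{E}\|X_1-\bar X_1\|^2\le Cq_0^3$.
Put $V_t=\sqrt{q_t}$ and $\theta'=(1+\theta)/2$.  By (\ref{eq:contract}),
for a suitable $\delta$,
\begin{equation}
\label{eq:local}
	\mathbb{E}V_1\le\theta V_0+CV_0^{3/2}\le\theta'V_0
	\qquad\text{if }q_0\le\delta.
\end{equation}
Applied at a minimum of $q$ on a trap, this proves the first claim.

Let $\tau$ be the first integer time at which $q>\delta$.  Iterating
(\ref{eq:local}) gives $\mathbb{E}[V_N;\tau\ge N]\le\theta'^NV_0$, and
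hence $\mathbb{P}[\tau=i]\le\delta^{-1/2}\theta'^iV_0$.  With
$v_N=\sup_{\rho_0}\mathbb{E}V_N\le1$, the Markov property yields
\begin{equation}
\label{eq:renewal}
	\mathbb{E}V_N\le\Big(\theta'^N+\delta^{-1/2}
		\sum_{i=0}^N\theta'^iv_{N-i}\Big)V_0.
\end{equation}
In particular $\sup_t\mathbb{E}V_t\le C'V_0$.

Suppose there is no trap and fix $\epsilon>0$.  The probability of
entering $\{q<\epsilon\}$ by a given time is lower semicontinuous in
$\rho_0$.  The states from which it is never entered thus form a closed
set.  This set is invariant by the Markov property, and so it is empty.
By compactness the entrance probability by some fixed time is bounded
below.  Iterating, the entrance probability by time $N$ tends to one
uniformly in $\rho_0$.  The strong Markov property gives $\limsup v_N\le
C'\sqrt{\epsilon}$, so $v_N\to0$.

The bracket in (\ref{eq:renewal}) is therefore at most $\tfrac12$ for some
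$N$, and (\ref{eq:exp}) follows by iteration.  Finally
$\mathbb{E}\sup_{N\le t\le N+1}V_t\le C\,\mathbb{E}V_N$.  Summing over $N$
gives stability in probability, and the Borel--Cantelli lemma gives a.s.\
exponential convergence.
\end{IEEEproof}

\section{Obstructions to stabilization}
\label{sec:obstruction}

\subsection{A toy problem: dark states of a three-level atom}

Take an orthonormal basis $e,g_1,g_2$ and $E=\mathbb{C}e$.  We monitor
$L=Q$ with efficiency $\eta>0$ and drive both transitions:
\begin{equation}
	H(u)=e\,(u_1g_1+u_2g_2)^*+(u_1g_1+u_2g_2)\,e^*.
\end{equation}
Conditions C1 and C2 hold, with $u^0=0$.  But each $H(u)$ annihilates a
unit vector in the span of $g_1,g_2$.  This dark state is a fixed point
with $y=2$, so C3 fails.

A switching controller in the style of \cite{mvh} nevertheless reaches the
target.  Put $p=1-q$.  From every state one of the inputs $(1,0)$, $(0,1)$
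makes $\mathbb{E}p_t>0$ at some $t\in(0,1]$, because if $p_0=0$ the $i$th
input gives $\mathbb{E}p_t=t^2g_i^*\rho_0g_i+O(t^3)$.  By compactness we
can always achieve $\mathbb{E}p_t\ge2c$, for a fixed $c>0$.  We then
switch off the fields until $p\le c$, and repeat.  With the fields off
$dp=-2\sqrt{\eta}\,p(1-p)\,dW$, so $p$ is a martingale that tends to $0$
or $1$.  By optional stopping each round ends in $p\to1$ with probability
at least $c$.  Hence $p\to1$ a.s.

No continuous law can do the same.  The reason, as we now show in general,
is that some state is dark for the very input that the law assigns to it.

\subsection{Necessity of the three conditions}

We prove the ``only if'' statements of Theorem \ref{th:main}.  Let $k$ be
stabilizing in either sense of Definition \ref{def:stab}.

If C2 fails, a state supported in the offending subspace has $q_t=1$ for
all $t$ under any input.

Suppose C3 fails.  Then $\mathbb{R}^m$ is a finite union of the algebraic
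sets $\Sigma_c$, $c\ne0$, so one of them is all of $\mathbb{R}^m$.  For
this $c$ define a set-valued map on $Z_c$ by
\begin{equation}
	\rho\mapsto\{\rho'\in Z_c:\mathcal{L}_{k(\rho)}\rho'=0\}.
\end{equation}
Its values are nonempty and convex, and its graph is closed because $k$ is
continuous.  By Kakutani's theorem \cite{kakutani} some $\rho\in Z_c$
belongs to its own image.  This is a constant solution of the closed loop.
It lies outside the target, since $y(\rho)=c\ne0$.  So C3 is necessary.

Next, start the filter at $\rho_0=P/\dim E$ and put $u^0=k(\rho_0)$.  The
solution stays in the target, so $\rho_t\psi=0$ for $\psi\in E^\perp$.  The
drift of $\rho_t\psi$ then vanishes at $t=0$, and (\ref{eq:kernel}) shows
that $E$ is $u^0$-invariant.  For a measurement outcome, Proposition
\ref{pr:contract} gives C1.

It remains to consider $E=\mathbb{C}e$, $\|e\|=1$, and an exponentially
stabilizing Lipschitz law.  If $Q\notin\mathcal{O}(u^0)$, then Proposition
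\ref{pr:contract} and its proof provide a state $\hat\rho$ supported in
$E^\perp$ with $\Tr[Q\Phi_t\hat\rho]=1$ for all $t$.  Start at
$\rho_0=(1-\epsilon)ee^*+\epsilon\hat\rho$, so that $\Tr\bar
X_t=\epsilon$.  As $ee^*$ is a constant solution of a Lipschitz equation,
$\mathbb{E}\|\rho_s-ee^*\|^4\le C_t\epsilon^4$ for $s\le t$.  Each of
$\|\rho Q\|$, $|k(\rho)-u^0|$ and $q$ is $O(\|\rho-ee^*\|)$.  By
(\ref{eq:gronwall}), $q_t/\epsilon\to1$ in $L^2$ as $\epsilon\to0$.  Now
(\ref{eq:exp}) gives $1\le Ce^{-ct}$ for all $t$, which is absurd.  This
proves C1.

\section{Stabilization of general filters}
\label{sec:general}

In this section we prove part 1 of Theorem \ref{th:main}, which also
supplies the ``if'' statements of parts 2 and 3.  Assume C1--C3 and let
$\alpha\le1$.  Take $\delta$ from Proposition \ref{pr:trap} with $K=1$,
and let $\theta'=(1+\theta)/2$ as before.

Away from the target our law is a constant input plus a small term that
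oscillates rapidly as a function of the state.  An arbitrarily short
displacement by the noise then changes the input in any of $m$ independent
directions.  A trap must survive all of these changes, and we will see
that this forces a violation of C2.

\subsection{The constant input}

Since $\Sigma$ is nowhere dense, we can choose $u^1\notin\Sigma$ with
$|u^1-u^0|\le\alpha\delta/4$ and as close to $u^0$ as we like.  We ask for
two further properties.

First, $\mathbb{E}^0\|\Phi_1^{u^1}-\Phi_1^{u^0}\|\to0$ as $u^1\to u^0$.
By (\ref{eq:contract}) we can therefore arrange that
\begin{equation}
\label{eq:cone}
	\mathbb{E}^0\sqrt{\Tr[Q\Phi_1^{u^1}X]}\le\theta'\sqrt{\Tr[QX]}
\end{equation}
for all $X\ge0$ with $\Tr[QX]\ge\delta\Tr X$.

Second, consider the map
\begin{equation}
	\mathcal{M}X=A(u^1)X+XA(u^0)^*+\sum_lL_lXL_l^*,
\end{equation}
which tends to $\mathcal{L}_{u^0}$ as $u^1\to u^0$.  We require:
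\begin{enumerate}
\item[($\ast$)] If a complex space of matrices $\mathcal{X}$ is preserved
by $\mathcal{M}$ and $\mathcal{L}_{u^0}$, and all eigenvalues of
$\mathcal{M}|_\mathcal{X}$ have real part at most $\log\theta'$, then
$\mathcal{L}_{u^0}|_\mathcal{X}$ is invertible.
\end{enumerate}
This holds for $u^1$ near $u^0$.  Indeed
$|\det\mathcal{M}|_\mathcal{X}|\ge|\log\theta'|^{\dim\mathcal{X}}$, and the
determinant is uniformly Lipschitz on bounded sets of operators on
Hilbert spaces of dimension at most $n^2$.

\subsection{An oscillating control law}

We need a phase that varies along every orbit of the noise.

\begin{proposition}
\label{pr:phase}
There is a real polynomial $z(\rho)$ that is nonconstant on every
nontrivial arc of an integral curve of each $\sigma_l$.
\end{proposition}
\begin{IEEEproof}
We work in the affine space of self-adjoint matrices of trace one, of
dimension $n^2-1$.  Let $\mathcal{Z}$ be the space of polynomials of degree
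at most $n^2$ on it.  The map
\[
	(\rho,z)\mapsto\big(\sigma_l^iz(\rho)\big)_{i=1}^{n^2}
\]
is a submersion on $\{\sigma_l\ne0\}\times\mathcal{Z}$.  To see this, note
that it is linear in $z$, and that the polynomials
$\langle\,\cdot-\rho,\sigma_l(\rho)\rangle^i$ give a triangular matrix with
nonzero diagonal.  Its zero set is thus a manifold of dimension
$\dim\mathcal{Z}-1$, whose projection to $\mathcal{Z}$ has measure zero.
Any $z$ outside these finitely many projections will do.
\end{IEEEproof}

Let $\gamma:\mathbb{R}\to\mathbb{R}^m$ be a continuous curve of period one
that passes through $w_0=0$ and through the standard basis vectors
$w_1,\ldots,w_m$.  Let $\beta(\rho)=\epsilon\sum_l\Tr[\sigma_l(\rho)^2]$,
with $\epsilon>0$ so small that $\beta\max|\gamma|\le\alpha\delta/4$ on
$\mathcal{P}$.  The zeros of $\beta$ are exactly the quiet states.  For
$j=1,2,\ldots$ the continuous function
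\begin{equation}
	\frac{u^1-u^0+\beta(\rho)\,\gamma(jz(\rho))}{\max\{q(\rho),\delta\}}
\end{equation}
is bounded by $\alpha/2$.  Choose a polynomial $\pi_j$ within
$\alpha/(2j)$ of it on $\mathcal{P}$, and set
\begin{equation}
	k_j=u^0+q\,\pi_j.
\end{equation}
Then $|k_j-u^0|\le\alpha q$, and
\begin{equation}
\label{eq:approx}
	|k_j-u^1-\beta\,\gamma(jz)|\le1/j\qquad\text{on }\{q\ge\delta\}.
\end{equation}

We claim that $k_j$ has no trap for large $j$.  By Proposition
\ref{pr:trap} this will finish the proof.  Suppose instead that $k_j$ has
a trap $S_j$ for infinitely many $j$.  These sets lie in
$\{q\ge\delta\}$.  Along a subsequence they converge in the Hausdorff
metric to a nonempty compact set $S\subset\{q\ge\delta\}$.

\begin{proposition}
\label{pr:limit}
$S$ is invariant under each of the $m+1$ laws $u^1+\beta w_i$,
$i=0,\ldots,m$.
\end{proposition}
\begin{IEEEproof}
Fix $i$ and put $k=u^1+\beta w_i$.  We check (\ref{eq:bony}).  Let $f|_S$
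have a local maximum at $\rho$.  Subtracting the squared distance to
$\rho$, we may assume the maximum is strict.  Then $f|_{S_j}$ has local
maxima at points $\rho^j\to\rho$.  Since $\sigma_lf(\rho^j)=0$, we get
$\sigma_lf(\rho)=0$.

If $\rho$ is quiet then $\beta(\rho^j)\to0$, and so $k_j(\rho^j)\to
u^1=k(\rho)$.  The inequality $b_{k_j}f(\rho^j)\le0$ passes to the limit.

Otherwise $\sigma_l(\rho)\ne0$ for some $l$.  Let $\varphi_s$ be the flow
of $\sigma_l$.  For any $s_0>0$, Proposition \ref{pr:phase} shows that
$\{z(\varphi_s\rho^j):0\le s\le s_0\}$ is an interval whose length is
bounded away from zero for large $j$.  It eventually covers a full period
of $\gamma(j\,\cdot)$.  Hence there are $s_j\to0$ such that the points
$\tilde\rho^j=\varphi_{s_j}\rho^j$ satisfy $\gamma(jz(\tilde\rho^j))=w_i$.
The flow maps $S_j$ onto itself, so $f_j=f\circ\varphi_{-s_j}$ has a local
maximum on $S_j$ at $\tilde\rho^j$.  Therefore
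$b_{k_j}f_j(\tilde\rho^j)\le0$.  Now $\tilde\rho^j\to\rho$ and $\nabla
f_j(\tilde\rho^j)\to\nabla f(\rho)$, while $k_j(\tilde\rho^j)\to k(\rho)$
by (\ref{eq:approx}).  We conclude that $b_kf(\rho)\le0$.
\end{IEEEproof}

\subsection{Absence of traps}

The case $i=0$ says that $S$ is invariant under the {\it constant} input
$u^1$, for which we can exploit linearity.  If $\rho\in S$, then
$\Phi_t^{u^1}\rho$ is a.s.\ a positive multiple of a point of $S$.
Iterating (\ref{eq:cone}) gives
\begin{equation}
\label{eq:decay}
	\mathbb{E}^0\sqrt{\Tr[\Phi_N^{u^1}\rho]}\le\delta^{-1/2}\theta'^N
	\qquad\forall\rho\in S,~N\ge0.
\end{equation}

Let $S'=\{\rho\in S:\beta(\rho)>0\}$.  This set is nonempty.  Otherwise
Proposition \ref{pr:fixed} gives a fixed point $\bar\rho$ for $u^1$ with
$q(\bar\rho)\ge\delta$.  As $u^1\notin\Sigma$ it lies in $Z_0$.  But then
$\Phi_1^{u^1}\bar\rho=\bar\rho$, contrary to (\ref{eq:cone}).

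Apply (\ref{eq:N}) to each law of Proposition \ref{pr:limit}.  The case
$i=0$ shows that $\mathcal{N}(S')$ is preserved by $A(u^1)^*$ and all
$L_l^*$.  Subtracting this from the other cases and dividing by $\beta$
shows that it is preserved by $H_1,\ldots,H_m$.  So
$\mathcal{V}=\mathcal{N}(S')^\perp$, the span of the ranges of the states
in $S'$, is nonzero and $u$-invariant for every $u$.

It remains to show that $\mathcal{V}\perp E$.  Let $\psi$ be in the range
of some $\rho\in S'$, and let $e\in E$ be a unit vector.  Consider the
linear filter on $\mathbb{C}^n\oplus\mathbb{C}^n$ with Hamiltonian
$H(u^1)\oplus H(u^0)$ and channels $L_l\oplus L_l$, started from
$(\psi\oplus e)(\psi\oplus e)^*$.  Its solution has the form
\begin{equation}
	\begin{pmatrix}
	\Phi_t^{u^1}(\psi\psi^*) & B_t\\
	B_t^* & \Phi_t^{u^0}(ee^*)
	\end{pmatrix}\ge0,
\end{equation}
and $\mathbb{E}^0B_t=e^{t\mathcal{M}}(\psi e^*)$.  The lower diagonal
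block is supported in $E$ and has trace one, by (\ref{eq:normal}).
Positivity thus gives $\|B_t\|^2\le\Tr[\Phi_t^{u^1}(\psi\psi^*)]$.  Since
$\psi\psi^*\le C\rho$, we obtain from (\ref{eq:decay})
\begin{equation}
	\|e^{N\mathcal{M}}(\psi e^*)\|\le C'\theta'^N.
\end{equation}
These matrices $\psi e^*$ span
$\mathcal{X}={\rm span}\{ve^*:v\in\mathcal{V},~e\in E\}$, which is
preserved by $\mathcal{M}$ and by $\mathcal{L}_{u^0}$.  The last bound is
the hypothesis of ($\ast$), so $\mathcal{L}_{u^0}$ maps $\mathcal{X}$ onto
itself.  But every matrix $\mathcal{L}_{u^0}X$ has trace zero.  Hence
$e^*v=\Tr[ve^*]=0$ for all $v\in\mathcal{V}$ and $e\in E$.

This contradicts C2, and Theorem \ref{th:main} is proved.

\section{Explicit control of state reduction}
\label{sec:explicit}

\subsection{A universal control law}

Suppose now that $E$ is a measurement outcome and that the monitored
observables commute.  The Hamiltonians and the unmonitored channels remain
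arbitrary.  Choose a real combination $L=\sum_l\alpha_lL_l$ of the
monitored observables whose eigenspaces are their joint eigenspaces.  With
one detector we simply take the measured observable.  Then $E=\ker L$.  We
feed back only the scalar estimate
\begin{equation}
	z(\rho)=\Tr[L\rho].
\end{equation}
Put $\kappa=1$ if all $\eta_l<1$.  Otherwise let $\kappa$ be the number of
distinct eigenvalues of $L$.

\begin{theorem}
\label{th:explicit}
In this setting assume C1--C3.  Let $a_1,\ldots,a_m$ be a basis of
$\mathbb{R}^m$ such that the curve
\begin{equation}
\label{eq:curve}
	\Gamma(z)=u^0+\sum_{r=1}^mz^{\kappa r}a_r
\end{equation}
satisfies $\Gamma(\mu)\notin\Sigma$ for each nonzero eigenvalue $\mu$ of
$L$.  Then $k(\rho)=\Gamma(\Tr[L\rho])$ is exponentially and globally
stabilizing.  Almost every choice of $a_1,\ldots,a_m$ qualifies, and if
$m=1$ all but finitely many do.
\end{theorem}
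\begin{IEEEproof}
The last sentence holds because $\Sigma$ is a proper algebraic set.  As
$L=QLQ$ we have $|k-u^0|\le Kq$ for some $K$.  By Proposition
\ref{pr:trap} it suffices to derive a contradiction from the existence of
a trap $S$.

{\it Step 1: all states in $S$ are supported in $E^\perp$.}  Let $\rho$
maximize $p=1-q$ on $S$ and suppose $p(\rho)>0$.  We have
$\sigma_lp=-\sqrt{\eta_l}\,y_lp$, so (\ref{eq:bony}) forces $y(\rho)=0$.
Hence $z(\rho)=0$ and $k(\rho)=u^0$.  By (\ref{eq:super}),
$\mathscr{L}p(\rho)\ge0$, and so
\[
	b_kp=\mathscr{L}p-\tfrac12\sum_l\sigma_l^2p
	\ge2p\sum_l\eta_l\Tr[L_l^2\rho]
\]
at $\rho$.  This is positive because $\rho$ is not supported in $E$,
contrary to (\ref{eq:bony}).

{\it Step 2: $S$ is not entirely quiet.}  Summing over monitored channels,
put $\sigma=\sum_l\alpha_l\eta_l^{-1/2}\sigma_l$.  Then
\[
	\sigma(\rho)=L\rho+\rho L-2z\rho,\qquad
	\sigma z=2\Tr[(L-z)^2\rho].
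\]
So $\rho$ is quiet iff $\sigma z=0$, that is, iff it is supported in one
eigenspace of $L$.  If all of $S$ were quiet, a path in $S$ would stay in
a single eigenspace, with eigenvalue $\mu\ne0$, under the constant input
$\Gamma(\mu)$.  Proposition \ref{pr:fixed} would give
$\Gamma(\mu)\in\Sigma$.  Thus $S'=\{\rho\in S:\sigma z>0\}$ is nonempty.

Write $A(\Gamma(z))^*=\sum_{r=0}^mz^{\kappa r}G_r$.  For
$\psi\in\mathcal{N}(S')$, equation (\ref{eq:N}) reads
\begin{equation}
\label{eq:relation}
	\sum_{r=0}^mz(\rho)^{\kappa r}\rho\,G_r\psi=0
	\qquad\forall\rho\in S'.
\end{equation}
We will show that each $\rho\,G_r\psi$ vanishes separately.  Since the
$a_r$ form a basis, $\mathcal{N}(S')$ is then preserved by all $A(u)^*$ as
well as all $L_l^*$.  It contains $E$ by Step 1, so its nonzero orthogonal
complement violates C2.

{\it Step 3: imperfect detectors.}  Let $\phi(z)$ be any vector polynomial
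with $\rho\,\phi(z(\rho))=0$ on $S'$.  At such a point
$\sigma_l(\rho)\phi=\sqrt{\eta_l}\,\rho L_l^*\phi$, and It\^o's product
rule gives
\begin{multline}
	\mathscr{L}(\phi^*\rho\,\phi)=
	\sum_l(1-\eta_l)\|\rho^{1/2}L_l^*\phi\|^2\\
	+\sum_l\big\|\rho^{1/2}\big(\sqrt{\eta_l}\,L_l^*\phi
		+(\sigma_lz)\,\phi'\big)\big\|^2.
\end{multline}
The left side is zero by (\ref{eq:tangent}).  If all $\eta_l<1$ it follows
that $(\sigma_lz)\rho\,\phi'=0$ for every $l$.  Some $\sigma_lz$ is nonzero
at each point of $S'$, so $\rho\,\phi'(z(\rho))=0$ on $S'$.  We may thus
differentiate (\ref{eq:relation}) repeatedly with respect to $z$.  This
gives $\rho\,G_r\psi=0$ for $r=m,\ldots,0$ in turn.

{\it Step 4: arbitrary detectors.}  Now let $\kappa$ be the number of
distinct eigenvalues of $L$, and fix $\rho\in S'$.  The flow of $\sigma$
takes $\rho$ to $e^{sL}\rho\,e^{sL}/D(s)$, where $D(s)=\Tr[e^{2sL}\rho]$.
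This curve stays in $S'$ by Proposition \ref{pr:bony}.  Along it
(\ref{eq:relation}) becomes
\[
	\sum_{r=0}^m\Big(\frac{D'(s)}{2D(s)}\Big)^{\kappa r}F_r(s)=0,
	\qquad F_r(s)=\rho\,e^{sL}G_r\psi,
\]
and this identity extends meromorphically to complex $s$.  The function
$D$ is a sum of at least two distinct exponentials, so by Hadamard's
factorization theorem it has a complex zero $s_0$.  There $D'/D$ has a
pole.  If some $F_r$ is not identically zero, take the largest such $r$.
The identity forces $F_r$ to vanish to order at least $\kappa$ at $s_0$.
But $F_r$ solves a linear differential equation of order $\kappa$ with
constant coefficients, so it is identically zero after all.  Hence
$\rho\,G_r\psi=F_r(0)=0$ for all $r$.
\end{IEEEproof}

No bound on the gains is needed.  For $m=1$ and imperfect detectors,
Theorems \ref{th:main} and \ref{th:explicit} together say that the
proportional law $u=u^0+a\Tr[L\rho]$ works for all but finitely many $a$
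whenever any continuous law works.

For the spin model of \cite{vhsm}, $L=\sqrt{M}(J_z-m_d)$ and $H(u)=uJ_y$.
Here C2 holds by irreducibility and $\Sigma=\{0\}$, so for $\eta<1$ every
nonzero gain is allowed.  In \cite{vhsm} this law is described as not
locally stable for spin $\tfrac12$.  It is, however, stable in
probability: in the coordinates $(\lambda,\nu)$ used there, $u=\nu$ gives
$\mathscr{L}\sqrt{\nu}=-\tfrac12\sqrt{\nu}\,(\lambda+M\eta(1-\nu)^2)$,
which is negative near the target.

\subsection{The degree is optimal}

One might hope to lower the degree by feeding back the entire conditional
state.  A second fixed point argument rules this out.

\begin{theorem}
\label{th:degree}
For each $m\ge1$ and $\eta\in(0,1]$ there is a filter with $m$ inputs, one
observable monitored with efficiency $\eta$ and two unmonitored channels,
together with a pure measurement outcome satisfying C1--C3, for which no
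polynomial law of degree less than $m$ in the entries of $\rho$ is
globally stabilizing.
\end{theorem}
\begin{IEEEproof}
Take the space $\mathbb{C}e\oplus\mathbb{C}f\oplus
(\mathbb{C}^2\otimes\mathbb{C}^{m+1})$ with $E=\mathbb{C}e$, and let
$g_1,g_2$ be the standard basis of $\mathbb{C}^2$.  With
$w(u)=(1,u_1,\ldots,u_m)$ define
\begin{equation}
\begin{split}
	L_1&=(g_1g_1^*+2g_2g_2^*)\otimes I+3ff^*,\\
	L_2&=(g_1g_2^*+g_2g_1^*)\otimes I,\qquad L_3=ef^*,\\
	H(u)&=f\,(g_1\otimes w(u))^*+(g_1\otimes w(u))\,f^*.
\end{split}
\end{equation}
Only $L_1$ is monitored.  Its kernel $E$ is invariant for every input, so
C1 holds.  A subspace that contains $e$ and is preserved by all $L_l^*$
and $A(u)^*$ contains in turn $f$, all $g_1\otimes w(u)$ and all
$g_2\otimes w(u)$.  This gives C2.  The range of a fixed point lies in an
eigenspace of $L_1$ and is preserved by $L_2$ and $L_3$.  Only $E$ has
these properties, so C3 holds.

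Let $k$ have degree less than $m$.  For a density matrix $\omega$ on
$\mathbb{C}^{m+1}$ and $s\in[0,1]$ put $\rho_{s,\omega}={\rm
diag}(s,1-s)\otimes\omega$.  Then
\[
	w(k(\rho_{s,\omega}))=\sum_{r=0}^{m-1}s^r\,v_r(\omega)
\]
with continuous $v_r$.  Assign to $\omega$ the set of density matrices
that annihilate $v_0(\omega),\ldots,v_{m-1}(\omega)$.  This convex set is
nonempty, as $m$ vectors cannot span $\mathbb{C}^{m+1}$, and the
assignment has a closed graph.  By Kakutani's theorem there is an $\omega$
with $\omega\,v_r(\omega)=0$ for all $r$.

For this $\omega$ we have $H(k(\rho_{s,\omega}))\,\rho_{s,\omega}=0$ for
every $s$.  Hence $\rho_{s_t,\omega}$ solves the closed loop if
\[
	ds_t=(1-2s_t)\,dt-2\sqrt{\eta}\,s_t(1-s_t)\,dW_t,
\]
an equation that preserves $[0,1]$.  Along this solution $q_t=1$ for all
$t$.
\end{IEEEproof}

The closed loop in this example has no fixed point other than the target,
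whatever the law.  Its traps are whole segments, which a law of low degree
cannot remove.

\section{Conclusion}

For finite-dimensional diffusive filters with Hamiltonian inputs, global
exponential stabilization of a pure state by Lipschitz feedback is decided
by three tests of linear algebra.  The same tests decide whether a
measurement outcome can be globally stabilized by continuous feedback.
For outcomes of commuting observables they come with an explicit
controller, so that no search for a Lyapunov function is needed.

These results have limits.  For general filters our proof uses compactness
and bounds neither the degree of the law nor the rate of convergence.  The
degree in Theorem \ref{th:explicit} is shown to be optimal only for
imperfect detectors.  We have not classified the pure states that fail C1
but might still be stabilized at a slower than exponential rate.  Finally,
we have assumed that the model is known and the detection is diffusive.
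It would be interesting to know whether fixed points remain the only
topological obstruction for filters driven by photon counts.

\begin{thebibliography}{99}

\bibitem{hautus}
M.~L.~J. Hautus, ``Stabilization, controllability and observability of
linear autonomous systems,'' \emph{Indag. Math.}, vol.~32, pp. 448--455,
1970.

\bibitem{vhsm}
R.~van Handel, J.~K. Stockton, and H.~Mabuchi, ``Feedback control of
quantum state reduction,'' \emph{IEEE Trans. Automat. Control}, vol.~50,
pp. 768--780, 2005, arXiv:quant-ph/0402136.

\bibitem{mvh}
M.~Mirrahimi and R.~van Handel, ``Stabilizing feedback controls for
quantum systems,'' \emph{SIAM J. Control Optim.}, vol.~46, pp. 445--467,
2007.

\bibitem{tsumura}
K.~Tsumura, ``Global stabilization at arbitrary eigenstates of
$N$-dimensional quantum spin systems via continuous feedback,'' in
\emph{Proc. American Control Conf.}, 2008.

\bibitem{lam}
W.~Liang, N.~H. Amini, and P.~Mason, ``On exponential stabilization of
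$N$-level quantum angular momentum systems,'' \emph{SIAM J. Control
Optim.}, vol.~57, pp. 3939--3960, 2019.

\bibitem{tna}
F.~Ticozzi, K.~Nishio, and C.~Altafini, ``Stabilization of stochastic
quantum dynamics via open- and closed-loop control,'' \emph{IEEE Trans.
Automat. Control}, vol.~58, pp. 74--85, 2013.

\bibitem{csr}
G.~Cardona, A.~Sarlette, and P.~Rouchon, ``Exponential stabilization of
quantum systems under continuous non-demolition measurements,''
\emph{Automatica}, vol. 112, 108719, 2020.

\bibitem{tv}
F.~Ticozzi and L.~Viola, ``Analysis and synthesis of attractive quantum
Markovian dynamics,'' \emph{Automatica}, vol.~45, pp. 2002--2009, 2009.

\bibitem{bpt}
T.~Benoist, C.~Pellegrini, and F.~Ticozzi, ``Exponential stability of
subspaces for quantum stochastic master equations,'' \emph{Ann. Henri
Poincar\'e}, vol.~18, pp. 2045--2074, 2017.

\bibitem{review}
W.~Liang, J.~Zhang, G.~Guo, and D.~Dong, ``Measurement-based feedback of
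open quantum systems: A control-theoretic review and tutorial,'' 2026,
arXiv:2609.06111.

\bibitem{ld}
W.~Liang and D.~Dong, ``Stabilization of time-varying perturbed quantum
systems via reduced filters,'' 2025, arXiv:2511.07949.

\bibitem{bg}
A.~Barchielli and M.~Gregoratti, \emph{Quantum Trajectories and
Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.

\bibitem{sv}
D.~W. Stroock and S.~R.~S. Varadhan, ``On the support of diffusion
processes with applications to the strong maximum principle,'' in
\emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~III, 1972,
pp. 333--359.

\bibitem{bony}
J.-M. Bony, ``Principe du maximum, in\'egalit\'e de Harnack et unicit\'e
du probl\`eme de Cauchy pour les op\'erateurs elliptiques
d\'eg\'en\'er\'es,'' \emph{Ann. Inst. Fourier}, vol.~19, pp. 277--304,
1969.

\bibitem{redheffer}
R.~M. Redheffer, ``The theorems of Bony and Brezis on flow-invariant
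sets,'' \emph{Amer. Math. Monthly}, vol.~79, pp. 740--747, 1972.

\bibitem{vh}
R.~van Handel, ``The stability of quantum Markov filters,'' \emph{Infin.
Dimens. Anal. Quantum Probab. Relat. Top.}, vol.~12, pp. 153--172, 2009.

\bibitem{kakutani}
S.~Kakutani, ``A generalization of Brouwer's fixed point theorem,''
\emph{Duke Math. J.}, vol.~8, pp. 457--459, 1941.

\end{thebibliography}

\end{document}
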